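\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\begin{center}
\textbf{Estimation of a multivariate normal mean under convex constraints\\ on the signal to noise ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
When a normal mean lies in a convex set and the variance is known, the unbiased estimator is dominated by its projection on the set and, by a theorem of Hartigan (2004), by the Bayes estimator for the uniform prior. We determine what becomes of these two facts for independent $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$, when the convex constraint bears on $\theta/\sigma$ or, more generally, on $(\theta,\sigma)$. For the constraint $\|\theta\|/\sigma\le m$, the fully uniform Bayes estimator is admissible, and it dominates $X$ for every $m$ if and only if $p\ge2$. This answers a question of Kortbi and Marchand (2012). For arbitrary convex sets, Hartigan's theorem fails, and for $p\ge2$ no choice of the power of $\sigma$ in the prior restores it. We find the size of the failure: the largest risk of the uniform Bayes estimator over all convex constraints is $p+\omega\,p^2/(p+k)+O(1)$, uniformly in $(p,k)$, with an explicit factor $\omega$ between $1/2$ and $0.6312$. In contrast, the projection theorem extends in full. For every convex constraint on $(\theta,\sigma)$, and all $p$ and $k$, projecting $(X,S)$ on its set of possible means gives an estimator of $\theta$ whose risk never exceeds that of $X$. The maximum likelihood estimator does not have this property.
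}

\section{Introduction}

\subsection{The model}

Let $p,k\ge1$ and $N=p+k$. We observe
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\mbox{independent},
\end{equation}
and estimate $\theta$ with loss $\|d-\theta\|^2/\sigma^2$. The risk of an estimator $\delta$ is written $R(\delta)$, so that $R(X)\equiv p$. The parameter $(\theta,\sigma)$ is known to lie in a convex set $K\subset\R^p\times(0,\infty)$. The case of main interest is
\begin{equation}\label{ps}
K=\Theta(C)=\{(\theta,\sigma):\ \theta/\sigma\in C\},\qquad C\subset\R^p\ \mbox{convex}.
\end{equation}
The ball $C=B_m$ of radius $m$ about the origin gives the bounded signal to noise ratio of Kubokawa (2005) and of Kortbi and Marchand (2012). Other sets arise just as naturally. In a regression with a non-orthogonal design, a bound on a norm of the standardized coefficients $\beta/\sigma$ leads to an ellipsoid or a polytope. A bound on standardized differences between groups leads to a cylinder.

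We put $\mu=\theta/\sigma$ and $\tau=1/\sigma$, and let $\tilde K$ be the image of $K$ in these coordinates. The map is projective, so $\tilde K$ is also convex.

\subsection{The estimators and previous findings}

For $K$ with nonempty interior and $l<N$, let $\delta_{K,l}$ be the generalized Bayes estimator for the prior
\begin{equation}\label{prior}
1_K(\theta,\sigma)\,\sigma^{l-p-1}\,d\theta\,d\sigma\;=\;1_{\tilde K}(\mu,\tau)\,\tau^{-l-1}\,d\mu\,d\tau .
\end{equation}
The choice $l=0$ truncates Jeffreys' prior, and $l=p$ truncates the right Haar prior. On $\Theta(C)$, the choice $l=0$ makes $\theta/\sigma$ uniform on $C$ and gives $\sigma$ the measure $d\sigma/\sigma$. For $K=\Theta(B_m)$ we write $\delta_{U,l}$. These are the fully uniform estimators of Kortbi and Marchand (2012), with the same index $l$.

We also consider a least squares estimator. With $c_k=E(S/\sigma)=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$, let $\Pi$ be the Euclidean projection of $\R^{p+1}$ on the closure of $\{(\theta,c_k\sigma):(\theta,\sigma)\in K\}$, and set
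\begin{equation}\label{proj}
\delta_\Pi(X,S)=\mbox{the first $p$ coordinates of }\Pi(X,S).
\end{equation}

For known $\sigma$, Hartigan (2004) proved that the uniform prior on any convex set with nonempty interior gives a risk of at most $p$ throughout the set. For unknown $\sigma$ and $p=1$, Kubokawa (2005) obtained a class of improvements on $X$ over $\Theta(B_m)$, including a uniform Bayes estimator. For general $p$, Kortbi and Marchand (2012) showed that a prior on the boundary of $B_m$ improves on $X$ if $m\le\sqrt p$, that $\delta_{U,0}$ does so if $m\le\sqrt{p/2}$, and that the maximum likelihood estimator does so for all $m$ if $p,k\ge2$. They asked whether $\delta_{U,0}$ dominates $X$ for all $(m,p)$, as the first case of a version of Hartigan's theorem with unknown variance.

The difficulty is that the constraint involves $p+1$ parameters, of which only $p$ enter the loss. A projection may then increase the loss, and it is known that restricted estimators can increase the risk for part of a parameter vector (Lee, 1988; Shinozaki and Chang, 1999). Rueda and Salvador (1995) give a positive result for linear functions of a normal mean under two linear inequalities.

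Our findings are the following.
\begin{enumerate}
\item[\bf(i)] The estimator $\delta_{U,l}$ dominates $X$ for every $m$ if and only if $l\ge2-p$ (Theorem \ref{ball}). Thus the question above has a positive answer for $p\ge2$ and a negative one for $p=1$. Moreover $\delta_{U,0}$ is admissible (Theorem \ref{adm}).
\item[\bf(ii)] For $p\ge2$, no value of $l$ works for all convex $C$ (Theorem \ref{nogo}). For $l=0$, we determine the worst risk over all convex sets up to an absolute additive constant (Theorem \ref{price}). The excess over $p$ stays bounded exactly when $p^2/k$ does. If $p\to\infty$ and $k/p\to0$, the worst risk is asymptotic to $(7+14\sqrt7)p/27\approx1.631\,p$.
\item[\bf(iii)] For every convex $K$, $R(\delta_\Pi)\le p$ on $K$ (Theorem \ref{projection}). In particular, $\delta_\Pi$ is an explicit strict improvement on $X$ under every nontrivial convex constraint on $\theta/\sigma$.
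\end{enumerate}

The proof of (i) uses Kubokawa's (1994) integral expression of the risk difference, of which Marchand and Payandeh Najafabadi (2010) gave a multivariate version for known scale. Here we apply it to the flux of the shrinkage term through spheres. The risk bound in (ii) starts from Hartigan's divergence inequality, written in the coordinates $(\mu,\tau)$, where the posterior is log-concave. For (iii) we combine the projection inequality with Stein's (1981) identity, as do Meyer and Woodroofe (2000), after inserting a weight that is constant along the normals to the constraint set.

Section 2 collects the risk representations and the properties of the estimators. The main results are in Section 3, and Section 4 concludes.

\section{Preliminary results}

\subsection{The risk function of equivariant estimators}

For a positive function $g$ on $(0,\infty)$, define
\[
T_jg(u)=\int_0^\infty t^je^{-t^2/2}g(tu)\,dt=u^{-j-1}\int_0^\infty r^je^{-r^2/(2u^2)}g(r)\,dr .
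\]
The last integrand has a strictly monotone likelihood ratio in $r$, with either $j$ or $u$ as parameter. Hence, for $h>0$ strictly increasing and whenever the integrals are finite,
\begin{equation}\label{mlr}
T_j(hg)(u)/T_jg(u)\quad\mbox{is strictly increasing in $j$ and in $u$.}
\end{equation}
Let $\Omega(r)=Ee^{r\zeta_1}$, with $\zeta$ uniform on the unit sphere of $\R^p$, and put
\[
U=\|X\|/S,\qquad\lambda=\|\theta\|/\sigma,\qquad g_\lambda(r)=r^{1-p}e^{-r^2/2}\,\Omega(\lambda r),\qquad n_0=N+p-2 .
\]

\begin{lemma}\label{risklemma}
Let $\delta=(1-\varphi(U))X$, where $0\le\varphi\le1$ is nondecreasing and locally absolutely continuous. Let $\Lambda(u)=u^p\varphi(u)$. Then, at $\sigma=1$,
\begin{align}
R(\delta)-p&=E\big[\varphi^2(U)\|X\|^2-2(N-S^2)\varphi(U)\big]\label{r1}\\
&=2c\int_0^\infty\Lambda'(u)\,u^{p-1}\Big\{u\varphi(u)\int_u^\infty T_{n_0+2}g_\lambda(v)\,dv-T_{n_0}g_\lambda(u)\Big\}du,\label{r2}
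\end{align}
where $c>0$ depends only on $(p,k,\lambda)$.
\end{lemma}
\noindent{\bf Proof.} Stein's identity gives $R(\delta)-p=E[\varphi^2\|X\|^2-2\dv_x(\varphi X)]$, and
\[
\dv_x(\varphi x)=p\varphi-s\,\partial_s\varphi=u^{1-p}\Lambda'(u).
\]
Integration by parts in $s$ gives $E[-S\,\partial_s\varphi]=E[(k-S^2)\varphi]$, whence (\ref{r1}). The density of $(U,S)$ is $c\,u^{2p-2}s^{n_0}e^{-s^2/2}g_\lambda(su)$. Therefore
\[
R(\delta)-p=c\int_0^\infty\Lambda^2(v)\,T_{n_0+2}g_\lambda(v)\,dv-2c\int_0^\infty\Lambda'(u)\,u^{p-1}T_{n_0}g_\lambda(u)\,du .
\]
Insert $\Lambda^2(v)=2\int_0^v\Lambda\Lambda'$ and apply Tonelli's theorem to obtain (\ref{r2}). \qed

\subsection{Bayes estimators for balls}

The Bayes estimator is $E[\tau^2\theta\,|\,x,s]/E[\tau^2|\,x,s]$. Thus, for any $K$,
\begin{equation}\label{bayes}
\delta_{K,l}(x,s)=\av{\mu}/\av{\tau},
\end{equation}
where $\av{\cdot}$ denotes expectation under the density on $\tilde K$ proportional to
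\begin{equation}\label{post}
\mathcal L(\mu,\tau)=\tau^{n}\exp\{-\tfrac12\|\tau x-\mu\|^2-\tfrac12\tau^2s^2\},\qquad n=N-l>0 .
\end{equation}
Let $e_1$ be the first unit vector and $Z\sim N_p(0,I_p)$. Put $F(r)=P(\|re_1+Z\|\le m)$ and $b=-F'$.

\begin{lemma}\label{uniform}
We have $\delta_{U,l}=(1-\varphi_n(U))X$, where
\begin{equation}\label{phin}
u\varphi_n(u)=\frac{T_nb(u)}{T_{n+1}F(u)}=\frac{T_nb(u)}{\int_u^\infty T_{n+2}b(v)\,dv}.
\end{equation}
Moreover,
\begin{enumerate}
\item[\bf(a)] $0<\varphi_n(u)<1$, and $\varphi_n(u)$ is increasing in $u$ and in $n$;
\item[\bf(b)] for $0\le\lambda\le m$, the ratio $b/g_\lambda$ is strictly increasing on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} Under (\ref{post}), $\tau$ has density proportional to $\tau^ne^{-\tau^2s^2/2}F(\tau\|x\|)$. Given $\tau$, the mean of $\tau x-\mu$ is $(b/F)(\tau\|x\|)\,x/\|x\|$. The substitution $t=\tau s$ in (\ref{bayes}) gives the first form in (\ref{phin}). The second follows from $F(tu)=\int_u^\infty t\,b(tv)\,dv$.

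{\bf(a)} Let $Q$ be noncentral $\chi^2_p(r^2)$. Differentiating its Poisson mixture representation gives, with an independent $\chi_2^2$ variable,
\[
b(r)=r\,P(Q\le m^2<Q+\chi^2_2)=r\,E\big[e^{-(m^2-Q)/2}\,1_{\{Q\le m^2\}}\big].
\]
So $h(r)=b(r)/(rF(r))=E[e^{-(m^2-Q)/2}\,|\,Q\le m^2]$ lies in $(0,1)$. It is strictly increasing, because the law of $Q$ has a strictly monotone likelihood ratio. Since $\varphi_n=T_{n+1}(hF)/T_{n+1}F$, the claim follows from (\ref{mlr}).

{\bf(b)} The divergence theorem on $B_m$ shows that $b(r)$ is a positive multiple of $e^{-r^2/2}\Omega'(mr)$. Thus $b/g_\lambda$ is proportional to
\[
r^{p-1}\cdot\frac{\Omega'(mr)}{\Omega(mr)}\cdot\frac{\Omega(mr)}{\Omega(\lambda r)} .
\]
The function $\log\Omega$ is even and strictly convex. Hence all three factors are positive and nondecreasing, and the second is strictly increasing. \qed

\subsection{Bayes estimators for arbitrary convex sets}

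We use two standard facts about log-concave functions.
\begin{enumerate}
\item[\bf(F1)] (Brascamp and Lieb, 1976.) Marginals of log-concave functions are log-concave. If a density is the standard normal density times a log-concave function, then $\Var h\le E\|\nabla h\|^2$ under that density.
\item[\bf(F2)] (Borell, 1973.) If $g$ is log-concave and integrable on $(0,\infty)$, then $j\mapsto\Gamma(j)^{-1}\int_0^\infty t^{j-1}g(t)\,dt$ is log-concave on $(0,\infty)$.
\end{enumerate}

Take $l=0$. A change of location and scale preserves convexity and multiplies (\ref{prior}) by a constant. It is therefore enough to study the risk at $(\theta,\sigma)=(0,1)$, for sets $K$ containing that point. Define
\[
\xi=\tau x-\mu,\qquad H=\av{\xi},\qquad V=\av{\|\xi-H\|^2},\qquad v=1/\av{\tau},
\]
so that $\delta_{K,0}=x-vH$. Also put
\begin{equation}\label{P}
P(v)=pv^2-N(v-1)^2(v+1),\qquad Y=1+|x_1|+\frac{|\,\|x\|^2+s^2-N|}{\sqrt N}.
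\end{equation}
Each moment of $Y$ at $(0,1)$ is bounded uniformly in $(p,k)$, and $\|x\|^2+s^2\le NY$. From now on, all constants implied by $O(\cdot)$ are absolute.

\begin{lemma}\label{key}
Let $(0,1)\in K$. Then $v\le3Y$, the covariance matrix of $\xi$ is at most $I_p$, and at $(\theta,\sigma)=(0,1)$,
\begin{equation}\label{keyineq}
R(\delta_{K,0})\le E\Psi+O(1),\qquad\Psi=P(v)+(1-v)(2+v)V+(v-1)(S^2-k).
\end{equation}
If $\tilde K$ is the intersection of $\{\tau>0\}$ with a cone having apex $(0,1)$, then $R(\delta_{K,0})=E\Psi+O(1)$.
\end{lemma}
\noindent{\bf Proof.} Extend $\mathcal L$ by zero to $\tau\le0$. Since $N\ge2$, the extension is continuously differentiable. For $0<a\le1$, the dilate of $\tilde K$ by the factor $a$ about $(0,1)$ is contained in $\tilde K$. So the integral of $\mathcal L$ over this dilate,
\[
a^{p+1}\int_{\tilde K}\mathcal L(a\mu,1+a(\tau-1))\,d\mu\,d\tau,
\]
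has a nonnegative derivative at $a=1$. This says that $\av{-\mu'\xi+(\tau-1)(x'\xi+\tau s^2-N/\tau)}\le p+1$, that is,
\begin{equation}\label{hart}
\|H\|^2+V-x'H+s^2\av{\tau^2-\tau}+N\av{1/\tau}\le N+p+1 .
\end{equation}
In the conical case we dilate the whole cone, the integral is constant, and (\ref{hart}) is an equality. Using $x'H\le(\|x\|^2+\|H\|^2)/2$, $\tau^2-\tau\ge-1/4$ and $\av{1/\tau}\ge v$ in (\ref{hart}), we get
\begin{equation}\label{crude}
v\le3Y,\qquad\|H\|^2\le6NY .
\end{equation}

We next bound the posterior fluctuations. Fact (F1) applies to the density of $(\xi,s\tau)$. Hence the covariance matrix of $\xi$ is at most $I_p$, and for any scalar function $h$,
\begin{equation}\label{bl}
\|\Cov(h,\xi)\|^2\le\Var h,\qquad\Var(\|\xi-H\|^2)\le4V\le4p .
\end{equation}
The density of $\rho=v\tau$ is $\rho^N$ times a log-concave function, and $\av{\rho}=1$. By Jensen's inequality and (F2),
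\begin{equation}\label{borell}
1\le\av{\rho^j}\le\frac{\Gamma(N+1+j)}{\Gamma(N+1)(N+1)^j}=1+O(1/N),\qquad j=-1,2,4 .
\end{equation}
In particular, $\Var\rho$ and $\Var\rho^2$ are $O(1/N)$.

Since $\nabla_x\log\mathcal L=-\tau\xi$, differentiation under the integral sign gives
\begin{align*}
v\dv_xH&=p-V-\Cov(\rho,\|\xi-H\|^2)-H'\Cov(\rho,\xi),\\
\nabla_xv&=\av{(\rho^2-\rho)\xi}=H\Var\rho+\Cov(\rho^2-\rho,\xi).
\end{align*}
By (\ref{crude})--(\ref{borell}), we have $v\dv_xH=p-V+O(Y)$ and $H'\nabla_xv=O(Y)$. The smooth field $(v^2-2v)H$ and its divergence have polynomial growth, so Stein's identity applies and yields
\begin{equation}\label{stein}
E[(v^2-2v)X'H]=E[(v-2)(p-V)]+O(1).
\end{equation}
On the other hand, multiplying (\ref{hart}) by $v^2$ and using (\ref{crude}) and (\ref{borell}),
\[
v^2\|H\|^2\le v^2x'H+v^2(p-V)+(1-v)(Nv^2-s^2)+O(Y^3),
\]
with equality in the conical case. As $R(\delta_{K,0})=p+E[v^2\|H\|^2-2vX'H]$, this and (\ref{stein}) give
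\[
R(\delta_{K,0})\le E\big[p+(v^2+v-2)(p-V)+(1-v)(Nv^2-S^2)\big]+O(1),
\]
again with equality in the conical case. The expression in brackets equals $\Psi$. \qed

\begin{remark}\label{cones}
The unfavourable sets will be the narrow cones
\[
C_{L,\epsilon}=\{-Le_1+t(1,\epsilon y):\ t\ge0,\ y\in\R^{p-1},\ \|y\|\le1\},\qquad L\ge0,\ p\ge2 .
\]
Lebesgue measure on $C_{L,\epsilon}$ is $\epsilon^{p-1}t^{p-1}dt\,dy$. Let $\epsilon\to0$. By dominated convergence, the moments of $(\mu,\tau)$ under (\ref{post}) converge, for each $(x,s)$, to those obtained by placing the measure $t^{p-1}dt$ on the axis $\mu=(t-L)e_1$.
\end{remark}

\subsection{The projection estimator}

We need a Stein identity for $S$. Let $f$ be the density of $S$ at $\sigma=1$, and define $w(s)=f(s)^{-1}\int_s^\infty(t-c_k)f(t)\,dt$.

\begin{lemma}\label{kernel}
We have $0<w<1$ on $(0,\infty)$. At $\sigma=1$, $E[(S-c_k)h(S)]=E[w(S)h'(S)]$ for every Lipschitz function $h$.
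\end{lemma}
\noindent{\bf Proof.} The function $wf$ vanishes at $0$ and $\infty$, and first increases and then decreases. This gives $w>0$, and the identity follows by integration by parts. Since $f'(t)=((k-1)/t-t)f(t)$,
\[
(1-w(s))f(s)=\int_s^\infty\Big(c_k-\frac{k-1}t\Big)f(t)\,dt .
\]
For $k=1$ the integrand is positive. For $k\ge2$ it changes sign once, from negative to positive, and its integral over $(0,\infty)$ is $f(0)=0$. In both cases $w<1$. \qed

\medskip
For $z=(x,s)$, write $G(z)=z-\Pi(z)=(G_x,G_s)$. Put $q=\|G_x\|^2/\|G\|^2$, with $q=0$ where $G=0$.

\begin{lemma}\label{geometry}
The fields $G$ and $qG$ are Lipschitz. At almost every $z$ with $G(z)\ne0$, there are numbers $\gamma\ge0$ and $0\le\beta\le q\min(1,\gamma)$ such that
\[
\dv_xG_x=q+\gamma-\beta,\qquad\dv(qG)=q(1+\gamma),\qquad\partial_s(qG_s)=q(1-q)+(3q-2)\beta .
\]
\end{lemma}
\noindent{\bf Proof.} The field $G$ is $1$-Lipschitz and is the gradient of the convex function $\|z-\Pi(z)\|^2/2$. The map $G\mapsto qG$ is homogeneous of degree one and smooth away from zero, hence Lipschitz. Almost everywhere, the Jacobian of $G$ is symmetric with eigenvalues in $[0,1]$.

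Let $\nu=G/\|G\|$. Then $G(z+t\nu)=G(z)+t\nu$ for small $t$. So the Jacobian has the form $\nu\nu'+M$, with $0\le M\le I$ and $M\nu=0$. Let $e$ be the unit vector in the $s$ direction, and put $\gamma=\tr M$ and $\beta=e'Me$. The component of $e$ orthogonal to $\nu$ has squared length $1-\nu_s^2=q$. Therefore $\beta\le q\,\lambda_{\max}(M)\le q\min(1,\gamma)$.

The Jacobian of $\nu$ is $M/\|G\|$, so $\nabla q=-2\nu_sMe/\|G\|$. This gives $G'\nabla q=0$ and $G_s\partial_sq=-2(1-q)\beta$. Together with $\dv G=1+\gamma$ and $\partial_sG_s=1-q+\beta$, these imply the three formulas. \qed

\section{Dominance results}

We begin with balls.

\begin{theorem}\label{ball}
Let $p,k\ge1$ and $l<p+k$.
\begin{enumerate}
\item[\bf(a)] If $l\ge2-p$, then $R(\delta_{U,l})<p$ throughout $\Theta(B_m)$, for every $m>0$.
\item[\bf(b)] If $l<2-p$, then $R(\delta_{U,l})>p$ at $\|\theta\|/\sigma=m$, for all sufficiently large $m$.
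\end{enumerate}
In particular, $\delta_{U,0}$ dominates $X$ for every $m$ if and only if $p\ge2$.
\end{theorem}
\noindent{\bf Proof.} By equivariance we take $\sigma=1$.

{\bf(a)} Here $n\le n_0$. Fix $\lambda\le m$ and $u>0$. By Lemma \ref{uniform}(b) and (\ref{mlr}),
\[
T_{n_0+2}b(v)>\frac{T_{n_0}b(u)}{T_{n_0}g_\lambda(u)}\;T_{n_0+2}g_\lambda(v)\qquad\mbox{for all }v\ge u .
\]
Integrate over $v\ge u$. By (\ref{phin}) and Lemma \ref{uniform}(a),
\[
u\varphi_n(u)\le u\varphi_{n_0}(u)<\frac{T_{n_0}g_\lambda(u)}{\int_u^\infty T_{n_0+2}g_\lambda(v)\,dv}.
\]
The expression in braces in (\ref{r2}) is thus negative for every $u$, while $\Lambda'>0$.

{\bf(b)} Write $x=me_1+z$, fix $(z,s)$, and let $m\to\infty$. Then $F(\tau\|x\|)\to1_{\{\tau<1\}}$ for $\tau\ne1$. Hence the measures $\|x\|\,b(\tau\|x\|)\,d\tau$ converge weakly to the unit mass at $1$. By (\ref{phin}),
\[
\|x\|^2\varphi_n=\frac{\int_0^\infty\tau^ne^{-\tau^2s^2/2}\,\|x\|\,b(\tau\|x\|)\,d\tau}{\int_0^\infty\tau^{n+1}e^{-\tau^2s^2/2}F(\tau\|x\|)\,d\tau}\;\longrightarrow\;\psi(s)=\frac{s^{n+2}e^{-s^2/2}}{\int_0^st^{n+1}e^{-t^2/2}dt},
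\]
and $0<\psi\le n+2$. The integrand in (\ref{r1}), multiplied by $m^2$, is at least $-4N^2$ when $\|X\|\ge m/2$, and at least $-2Nm^2$ otherwise. As $m^2P(\|X\|<m/2)\to0$, Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{m\to\infty}m^2\{R(\delta_{U,l})-p\}\ge E[\psi^2(S)-2(N-S^2)\psi(S)].
\end{equation}
Now $s\psi'=(n+2-s^2)\psi-\psi^2$ and $E[S\psi'(S)]=E[(S^2-k)\psi(S)]$. Therefore $E\psi^2=E[(n+2+k-2S^2)\psi]$. The right side of (\ref{fatou}) equals $(2-p-l)E\psi(S)$, which is positive. \qed

\begin{remark}
For $p=1$ the threshold is $l=1$, the truncation of $d\theta\,d\sigma/\sigma$. Kortbi and Marchand (2012) quote Kubokawa's (2005) univariate result with the range $l\ge0$. In view of part (b), that range must be read with the indicator of $\{\|\theta\|\le m\sigma\}$ left unnormalized, a convention which shifts $l$ by $p$. Under that convention their question concerns our $l=p$, and part (a) gives a positive answer for all $p\ge1$.
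\end{remark}

\begin{corollary}\label{cylinder}
Let $1\le d\le p$ and $C=\{\mu:\mu_1^2+\dots+\mu_d^2\le m^2\}$. If $2d\ge p+2-l$, then $\delta_{\Theta(C),l}$ dominates $X$ for every $m$. Otherwise its risk exceeds $p$ on the boundary of $C$ for all large $m$.
\end{corollary}
\noindent{\bf Proof.} Integrate $\mu_{d+1},\dots,\mu_p$ out of (\ref{post}). The last $p-d$ coordinates are estimated by those of $X$. The first $d$ are estimated by the $d$-dimensional $\delta_{U,l'}$, where $d+k-l'=p+k-l$. Apply Theorem \ref{ball}. \qed

\begin{remark}
Suppose that $X\sim N_p(\theta,\Sigma)$, with $\Sigma$ completely unknown, and that $\mathbf A$ is an independent Wishart matrix with scale $\Sigma$ and $N-1$ degrees of freedom. Then $X'\Sigma^{-1}X/X'\mathbf A^{-1}X$ is $\chi^2_k$ and independent of $X$. So for $p\ge2$ and every $m$, the estimator $\{1-\varphi_N(\sqrt{X'\mathbf A^{-1}X})\}X$ dominates $X$ on $\{\theta'\Sigma^{-1}\theta\le m^2\}$, under the loss $(d-\theta)'\Sigma^{-1}(d-\theta)$.
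\end{remark}

The estimator $\delta_{U,0}$ cannot be improved further. The proof uses Blyth's (1951) method with a taper in $\log\sigma$, as do Maruyama and Strawderman (2021) in the unrestricted problem.

\begin{theorem}\label{adm}
If $C$ is bounded and convex with nonempty interior, then $\delta=\delta_{\Theta(C),0}$ is admissible on $\Theta(C)$ among all estimators.
\end{theorem}
\noindent{\bf Proof.} Let $C\subset B_m$, and represent the data as $z\sim N_N((\theta,0),\sigma^2I_N)$, for which $(X,S)$ is sufficient. Let $\pi$ be the prior. Let $\mathcal M(z)$ be the $\pi$-integral of $\tau^2$ times the likelihood, and let $E^*$ denote expectation under the posterior weighted by $\tau^2$. Thus $\delta=E^*\theta$.

For $\|z\|=1$, the $E^*$-density of $\tau$ lies between constant multiples of $\tau^{N+1}e^{-\tau^2/2\mp m\tau}$, and $\|\theta\|\le m/\tau$. Replacing $z$ by $rz$ sends $(\theta,\tau)$ to $(r\theta,\tau/r)$ and multiplies $\mathcal M$ by $r^{-N-2}$. In particular $\|\delta(z)\|/\|z\|$ is bounded, and so is the risk of $\delta$.

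Put $a_j(\tau)=\exp\{-(\log\tau)^2/j^2\}$. The priors $\pi_j=a_j^2\pi$ are finite and increase with $j$. Their Bayes estimators $\delta_j$ satisfy
\[
(\delta_j-\delta)\,E^*a_j^2=\tfrac12E^*\big[(\theta-\tilde\theta)\{a_j(\tau)-a_j(\tilde\tau)\}\{a_j(\tau)+a_j(\tilde\tau)\}\big],
\]
where $(\tilde\theta,\tilde\tau)$ is an independent copy of $(\theta,\tau)$. By the Cauchy--Schwarz inequality, the excess Bayes risk of $\delta$ under $\pi_j$ is
\[
\Delta_j=\int\|\delta_j-\delta\|^2\,E^*a_j^2\;\mathcal M\,dz\le\int E^*\big[\|\theta-\tilde\theta\|^2\{a_j(\tau)-a_j(\tilde\tau)\}^2\big]\,\mathcal M\,dz .
\]
Pass to polar coordinates. The radial integral is
\[
\int_0^\infty\{a_j(\tau/r)-a_j(\tilde\tau/r)\}^2\,\frac{dr}r=O\big(j^{-1}\log^2(\tau/\tilde\tau)\big).
\]
Both $\mathcal M$ and $E^*[\|\theta-\tilde\theta\|^2\log^2(\tau/\tilde\tau)]$ are bounded on the unit sphere. Hence $\Delta_j\to0$.

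If some estimator dominated $\delta$, its average $\bar\delta$ with $\delta$ would have strictly smaller risk than $\delta$ everywhere, by strict convexity of the loss. Then $\Delta_j\ge\int\{R(\delta)-R(\bar\delta)\}\,d\pi_1>0$ for all $j$, a contradiction. \qed

\medskip
We turn to arbitrary convex sets. First, no adjustment of $l$ recovers Hartigan's theorem.

\begin{theorem}\label{nogo}
For all $p\ge2$, $k\ge1$ and $l<p+k$, there is a convex set $C$ such that $R(\delta_{\Theta(C),l})>p$ at some point of $\Theta(C)$.
\end{theorem}
\noindent{\bf Proof.} If $l<p$, use Corollary \ref{cylinder} with $d=1$. We may therefore assume $l\ge2$. Take $C=C_{0,\epsilon}$ and $(\theta,\sigma)=(0,1)$. By Remark \ref{cones}, the estimator converges as $\epsilon\to0$ to $D\,e_1$. Here $D=E^*y$, and $E^*$ refers to the density proportional to
\[
y^{p-1}(r^2-2x_1y+y^2)^{-(n+p+2)/2},\qquad y>0,\quad r^2=\|x\|^2+s^2 .
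\]
By Fatou's lemma it suffices to prove that $ED^2>p$.

Put $\kappa=(p-1)E^*[y]\,E^*[1/y]$, so that $\kappa>p-1$. This is a continuous function of $x_1/(r^2-x_1^2)^{1/2}$ with finite limits at $\pm\infty$, so it is bounded. The derivative of $y^{p-1}(r^2-2x_1y+y^2)^{-(n+p)/2}$ integrates to zero over $y>0$. Multiplying this identity by $D$ gives
\[
(n+1)D^2=(n+2-p)\,x_1D+r^2\kappa .
\]
The integrals $J_j=\int_0^\infty y^j(r^2-2x_1y+y^2)^{-(n+p+2)/2}dy$ satisfy $\partial J_j/\partial x_1=jJ_{j-1}$ for $1\le j\le p$. Since $D=J_p/J_{p-1}$, we get $\partial D/\partial x_1=p-\kappa$, and Stein's identity gives $E[X_1D]=p-E\kappa$. Also $r^2\sim\chi_N^2$ is independent of the scale invariant statistic $\kappa$. Taking expectations,
\[
(n+1)(ED^2-p)=(l+p-2)\,E\kappa-p(p-1)>0. \qquad\qed
\]

The next result gives the size of the failure. Define
\begin{equation}\label{W}
W=p+\omega\Big(\frac p{p+k}\Big)\frac{p^2}{p+k},\qquad\omega(\eta)=\max_{0\le y\le1}\,y(1-y)(2+\eta y).
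\end{equation}
The function $\omega$ increases from $\omega(0)=1/2$ to $\omega(1)=(14\sqrt7-20)/27=0.6311\ldots$

\begin{theorem}\label{price}
There is an absolute constant $A$ such that the following hold for all $p,k\ge1$.
\begin{enumerate}
\item[\bf(a)] For every convex $K\subset\R^p\times(0,\infty)$ with nonempty interior, $R(\delta_{K,0})\le W+A$ throughout $K$.
\item[\bf(b)] There is a compact convex set $C$, with the origin in its interior, such that $R(\delta_{\Theta(C),0})\ge W-A$ at some point of $\Theta(C)$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} Let $\eta=p/N$. From (\ref{P}),
\[
P(1+\eta y)=p+N\eta^2\,y(1-y)(2+\eta y).
\]
So $W$ is the maximum of $P$ on $[1,\infty)$. It is attained at a point $v_*\in[1+\eta/2,\,1+2\eta/3]$, where $P'(v_*)=0$.

{\bf(a)} We claim that, for all $v>0$ and $0\le V\le p$,
\begin{equation}\label{quad}
P(v)+(1-v)(2+v)V\le W-\tfrac N{10}(v-v_*)^2 .
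\end{equation}
For $v\ge1$ this holds because $P''(v)=2p-N(6v-2)\le-2N$. For $v=1-a<1$, the left side is at most $p+N(\eta a-a^2)$, while $W\ge p+N\eta^2/2$. The claim then follows from $|v-v_*|\le a+\eta$ and
\[
10\,(a^2-\eta a+\eta^2/2)-(a+\eta)^2=(3a-2\eta)^2\ge0 .
\]
Since $S^2-k$ has mean zero and variance $2k$, (\ref{quad}) gives
\[
E\Psi\le W+E\big[(v-v_*)(S^2-k)-\tfrac N{10}(v-v_*)^2\big]\le W+5k/N .
\]
Now apply Lemma \ref{key}.

{\bf(b)} For $p=1$ we have $W\le2$ and there is nothing to prove. For $p\ge2$, set
\[
\tau_*=1/v_*,\qquad h_*=\sqrt W/v_*,\qquad t_*=p/h_*,\qquad L=N(v_*-\tau_*)/h_* .
\]
Each of $h_*$, $t_*$ and $L$ lies between two absolute positive multiples of $\sqrt p$. The relation $W=P(v_*)$ reads $t_*-L(1-\tau_*)=h_*$.

Take $C=C_{L,\epsilon}$ and the true value $(\theta,\sigma)=(-Le_1,1)$, and translate this value to $(0,1)$. Then $\tilde K$ becomes $\{\tau>0,\ \mu+L(1-\tau)e_1\in C_{0,\epsilon}\}$, which is of the conical type in Lemma \ref{key}. The risk is thus $E\Psi+O(1)$. By Remark \ref{cones}, the bounds in Lemma \ref{key} and dominated convergence, $E\Psi$ converges as $\epsilon\to0$ to its value for the density proportional to $e^{-\Phi(t,\tau)}$ on $(0,\infty)^2$, where
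\[
\Phi=\tfrac12\|\xi\|^2+\tfrac12\tau^2s^2-N\log\tau-(p-1)\log t,\qquad\xi=\tau x-\{t-L(1-\tau)\}e_1 .
\]
We work with this limit. We still have $v\le3Y$. Also $V\le2$, since $\xi$ lies in a plane and its covariance matrix is at most $I_p$.

It remains to show that $v$ is close to $v_*$. Write $\vartheta=(t,\tau)$ and $\vartheta_*=(t_*,\tau_*)$, and let $\xi_*=\tau_*x-h_*e_1$ be the value of $\xi$ at $\vartheta_*$. The choice of constants gives
\begin{align*}
\partial_t\Phi(\vartheta_*)&=1/t_*-\tau_*x_1=O(Y),\\
\partial_\tau\Phi(\vartheta_*)&=\tau_*(\|x\|^2+s^2-N)-(h_*+L\tau_*)x_1=O(\sqrt N\,Y).
\end{align*}
Integration by parts gives $\av{(\vartheta-\vartheta_*)'\nabla\Phi(\vartheta)}=2$. Moreover,
\[
(\vartheta-\vartheta_*)'\{\nabla\Phi(\vartheta)-\nabla\Phi(\vartheta_*)\}\ge\|\xi-\xi_*\|^2+\frac{N(\tau-\tau_*)^2}{\tau\tau_*},
\]
and the right side is convex in $(\xi,\tau)$. Put $d_1=\|H-\xi_*\|$ and $d_2=|\av{\tau}-\tau_*|$. Then $|\av{t}-t_*|\le d_1+(L+|x_1|)d_2$. Averaging the last display and using Jensen's inequality,
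\[
d_1^2+\frac{Nd_2^2}{1+d_2}\le2+O\big(Yd_1+Y^2\sqrt N\,d_2\big).
\]
Absorbing the term $Yd_1$ gives $Nd_2^2/(1+d_2)=O(Y^2(1+\sqrt N\,d_2))$. Hence $\min(d_2,1)=O(Y^2/\sqrt N)$, and
\[
|v-v_*|\le\min(vv_*d_2,\ v+v_*)=O(Y^3/\sqrt N).
\]
As $P'(v_*)=0$ and $P''=O(NY)$ between $v$ and $v_*$, it follows that $EP(v)=W+O(1)$. Next, $E[(1-v)(2+v)V]=O(1)$ because $V\le2$. Finally, $E[(v-1)(S^2-k)]=E[(v-v_*)(S^2-k)]=O(1)$ by the Cauchy--Schwarz inequality. Thus $E\Psi=W+O(1)$, and the risk is $W+O(1)$ for small $\epsilon$.

The cone $C_{L,\epsilon}$ has the origin in its interior. The estimators for $C_{L,\epsilon}\cap B_m$ converge pointwise to that for $C_{L,\epsilon}$ as $m\to\infty$, so Fatou's lemma provides a compact example. \qed

\medskip
Although the uniform prior can fail by an amount proportional to $p$, every convex constraint can be used without harm.

\begin{theorem}\label{projection}
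Let $p,k\ge1$, and let $K\subset\R^p\times(0,\infty)$ be nonempty and convex. Then $R(\delta_\Pi)\le p$ throughout $K$. The inequality is strict throughout $K$ unless $\delta_\Pi\equiv X$. In particular, it is strict when $K=\Theta(C)$ with $C\ne\R^p$.
\end{theorem}
\noindent{\bf Proof.} Rescaling $K$, we may take $\sigma=1$. Then $z_0=(\theta,c_k)$ is the mean of $z=(X,S)$, and it belongs to the set on which we project. The projection inequality $G'(\Pi(z)-z_0)\ge0$ gives $\|G\|^2\le G'(z-z_0)$. Multiplying by $q$,
\[
\|G_x\|^2\le q\,G'(z-z_0).
\]
Since $\delta_\Pi=X-G_x$, Stein's identity and Lemma \ref{kernel} yield
\begin{align*}
R(\delta_\Pi)-p&=E\big[\|G_x\|^2-2\dv_xG_x\big]\\
&\le E\big[\dv_x(qG_x)+w(S)\,\partial_s(qG_s)-2\dv_xG_x\big]=E\big[wI_1+(1-w)I_0\big],
\end{align*}
where $I_1=\dv(qG)-2\dv_xG_x$ and $I_0=I_1-\partial_s(qG_s)$. Both vanish almost everywhere on $\{G=0\}$. Elsewhere we apply Lemma \ref{geometry}. From $2\beta\le q+q\gamma$,
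\[
I_1=-q-(2-q)\gamma+2\beta\le-2(1-q)\gamma\le0 .
\]
From $\beta\le q\min(1,\gamma)\le q(q+\gamma)/(1+q)$,
\[
I_0=-(2-q)(q+\gamma)+(4-3q)\beta\le-\frac{2-3q+2q^2}{1+q}\,(q+\gamma)\le-\frac7{16}\,q .
\]
Since $0<w<1$, we conclude that
\[
R(\delta_\Pi)\le p-\tfrac7{16}\,E[(1-w(S))\,q].
\]
The expectation is positive unless the continuous field $G_x$ vanishes for all $x$ and all $s>0$.

In that exceptional case, $\|z-\Pi(z)\|$ does not depend on $x$. But a convex set $C\ne\R^p$ lies in a half-space $\{a'\mu\le a_0\}$. For $K=\Theta(C)$, the distance $\|z-\Pi(z)\|$ then tends to infinity along $x=ta$, $t\to\infty$, with $s$ fixed. \qed

\begin{example}
Consider a normal linear model with full rank design matrix $\mathbf Z$, coefficient vector $\beta$, least squares estimator $\hat\beta$ and residual sum of squares $S^2$. Suppose that $\|\beta\|_*\le m\sigma$ for some norm $\|\cdot\|_*$. Apply Theorem \ref{projection} with $X=(\mathbf Z'\mathbf Z)^{1/2}\hat\beta$. It shows that the minimizer of
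\[
\|\mathbf Z(\hat\beta-\beta)\|^2+\big(c_k\|\beta\|_*/m-S\big)_+^2
\]
has strictly smaller prediction risk than $\hat\beta$, for every design, norm and bound $m$. The Euclidean norm gives a ridge estimator and the $\ell_1$ norm gives a lasso, each with a data-driven penalty.
\end{example}

\begin{remark}
The maximum likelihood estimator cannot replace $\delta_\Pi$ in Theorem \ref{projection}. For $C=\{|\mu_1|\le m\}$ it changes only $X_1$, into $(1-\varphi)X_1$. Here $\varphi=(1-h)_+$, and $h>0$ solves $Nh^2/m^2+h=1+S^2/X_1^2$. At $(\theta,\sigma)=(me_1,1)$, we have $m^2\varphi\to\psi=(N-S^2)_+$ as $m\to\infty$. The argument leading to (\ref{fatou}), used in dimension one, shows that the lower limit of $m^2$ times the excess risk is at least
\[
E[\psi^2-2(k+1-S^2)\psi]=E[\psi\,(2p-2-\psi)].
\]
This is positive whenever $p\ge k+2$.
\end{remark}

\section{Concluding Remarks}

The two classical ways of using a convex constraint behave differently once the constraint involves an unknown scale. Projection remains safe for every convex set, provided that it is applied to $(X,S)$. For the uniform prior, the shape of the set matters. On balls in dimension two or more it yields an admissible improvement on $X$, for every radius and with as little as one residual degree of freedom. On narrow cones it can add about $p^2/(2k)$ to the risk when $k$ is much larger than $p$, and about $0.63\,p$ when $k$ is much smaller.

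Several questions remain. We have not computed the constant $A$, nor characterized the convex bodies on which $\delta_{\Theta(C),0}$ dominates $X$. For ellipsoids $\{\mu'Q\mu\le m^2\}$, Corollary \ref{cylinder} suggests that dominance for all $m$ is equivalent to $2\tr Q\ge(p+2)\lambda_{\max}(Q)$, but we have proved this only when $Q$ is a multiple of an orthogonal projection. It would also be valuable to have an explicit admissible estimator with the universal property of Theorem \ref{projection}.

\subsection*{References}
\small
\begin{description}
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Annals of Mathematical Statistics}, {\bf 22}, 22--42.

\item Borell, C. (1973). Complements of Lyapunov's inequality. {\it Mathematische Annalen}, {\bf 205}, 323--331.

\item Brascamp, H.J. \& Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it Journal of Functional Analysis}, {\bf 22}, 366--389.

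\item Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. {\it Statistics \& Probability Letters}, {\bf 67}, 285--288.

\item Kortbi, O. \& Marchand, \'E. (2012). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.

\item Kubokawa, T. (1994). A unified approach to improving equivariant estimators. {\it Annals of Statistics}, {\bf 22}, 290--299.

\item Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of variation. {\it Sankhy\=a}, {\bf 67}, 499--525.

\item Lee, C.I.C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. {\it Annals of Statistics}, {\bf 16}, 751--758.

\item Marchand, \'E. \& Payandeh Najafabadi, A.T. (2010). Improving on minimum risk equivariant and linear minimax estimators of bounded multivariate location parameters. {\it REVSTAT}, {\bf 8}, 125--138.

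\item Maruyama, Y. \& Strawderman, W.E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. {\it Biometrika}, {\bf 108}, 997--1003.

\item Meyer, M. \& Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. {\it Annals of Statistics}, {\bf 28}, 1083--1104.

\item Rueda, C. \& Salvador, B. (1995). Reduction of risk using restricted estimators. {\it Communications in Statistics -- Theory and Methods}, {\bf 24}, 1011--1023.

\item Shinozaki, N. \& Chang, Y.-T. (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. {\it Statistics \& Decisions}, {\bf 17}, 125--136.

\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 9}, 1135--1151.
\end{description}

\end{document}
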